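# Deciding the First-Order Theory of Lexicographically Ordered Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satisfiability-based search for connection proofs sorts the copies of a clause by comparing terms lexicographically, and relies on a theory solver to say which constraints can be met in the Herbrand universe. We show that, for every finite signature and total precedence, the full first-order theory of ground terms under this order is decidable, even with regular tree predicates. More generally, we treat mutually recursive algebraic datatypes with their derived order, over any base structure whose sorts are linearly ordered. We eliminate quantifiers down to formulas about the base and formulas about coloured linear orders, and show that the theory is decidable whenever that of the base is. Adding an equal-size predicate makes it undecidable, already for lists of numerals. For proof search, any refinement expressible in the theory can be enforced exactly at a fixed matrix size, and Herbrand models defined in it can be checked.

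## 1 Introduction

A prover with rigid variables answers questions of two kinds. Propositional questions concern which clauses to use and which literals to connect. Questions about terms concern whether some substitution does what these choices demand. Eisenhofer, Rawson and Kovács [9,10] give the first kind to a SAT solver, whose models are then proofs in Bibel's connection method [1]. The second kind goes to a theory solver that reports conflicts.

This division makes it possible to exclude redundant proofs globally, by constraining the substitution. One such constraint sorts the copies of a clause by the *lexicographic order*, in which two terms are compared at the first symbol where they differ. Another forbids a clause to be an instance of an earlier one, and so contains quantifiers. Constraints that are harmless separately may have no common solution in the Herbrand universe [9, Sect. 6.4]. The decision procedure of [9] for the Bernays–Schönfinkel class assumes a solver that detects this in finite universes. Which refinements can be enforced exactly in infinite universes depends on how much of the theory of this order is decidable.

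The precedents point both ways. The first-order theory of terms is decidable [15], and remains so with a Knuth–Bendix order [22]. The subterm relation [19] or a lexicographic path order [7] can make it undecidable. The lexicographic order has a simpler definition than either term order, and it is the one that Haskell and Rust derive for datatypes. But it is not well-founded in general, and a term may lie on either side of its own subterms.

*We show that every first-order question about this order can be decided*, for any finite signature and total precedence, also in the presence of regular tree predicates. The proof covers mutually recursive datatypes over any base structure with linearly ordered sorts and a decidable theory, such as lists and trees over Presburger arithmetic.

We first study formulas that stay within one sort (Section 3). The main step removes a variable that is compared with its own subterms (Section 4). This gives relative quantifier elimination and decidability, which is lost if term sizes can be compared (Section 5). We then return to refinements and countermodels in matrix search (Section 6).

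## 2 Preliminaries

We assume familiarity with many-sorted first-order logic and Ehrenfeucht–Fraïssé games. The *rank* of a formula is its quantifier rank. The word "between" includes the endpoints, taken in either order.

### 2.1 Ordered Terms and Datatypes

Take a finite signature with at least one constant and a total precedence $\prec$. On ground terms, $f(\bar s)\prec g(\bar t)$ holds if $f\prec g$, or if $f=g$ and $s_i\prec t_i$ for the first $i$ with $s_i\ne t_i$. For example, $f\prec a$ gives $a\succ f(a)\succ f(f(a))\succ\cdots$.

We work in a more general setting. A *base structure* $\mathfrak B$ has finitely many sorts, a linear order $\prec$ on each, and any further functions and relations in an effectively given language. Its formulas are *base formulas*. A *declaration* adds finitely many sorts, each declared as a sum $S_1+S_2$ or a product $S_1\times S_2$, with arbitrary recursion.

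*Values* are the finite trees built from base elements by injections $\mathsf{in}_1,\mathsf{in}_2$ and pairing. We assume that every sort has a value. In a sum, both injections preserve the order and $\mathsf{in}_1(a)\prec\mathsf{in}_2(b)$. Products are ordered lexicographically.

Ordinary constructors fit this format. Represent each argument list by a right-nested product ending in a one-element base sort. Represent each sort by the right-nested sum of these products, in order of precedence. The original constructors are then definable, and the order is unchanged.

A *colouring* $\chi$ maps values to a finite set. On base sorts, each colour is defined by a given base formula. On every other sort, a given table computes the colour of a value from its outer constructor and the colours of its components. Running deterministic bottom-up automata in parallel, one colouring can represent any finitely many regular tree languages.

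We write $\mathfrak T$ for the structure consisting of $\mathfrak B$, all values, the constructors, the orders and the colour predicates. Until Theorem 2, *computable* means computable from the declaration and colouring with an oracle for the theory of $\mathfrak B$.

### 2.2 Positions and Local Formulas

A *position* $\pi$ is a well-sorted word over $\mathsf{in}_1,\mathsf{in}_2,\mathsf{fst},\mathsf{snd}$. The *selector* $a|_\pi$ denotes the subterm of $a$ at $\pi$. It is undefined if an injection on the way does not match. The relation $a\sim_\pi b$ says that both values have position $\pi$ and agree to its left. Formally, $\sim_\varepsilon$ holds of all pairs, and

$$
\begin{aligned}
\mathsf{in}_j(a)\sim_{\mathsf{in}_i\pi}\mathsf{in}_l(b)&\iff i=j=l\text{ and }a\sim_\pi b,\\
(a,a')\sim_{\mathsf{fst}\,\pi}(b,b')&\iff a\sim_\pi b,\\
(a,a')\sim_{\mathsf{snd}\,\pi}(b,b')&\iff a=b\text{ and }a'\sim_\pi b'.
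\end{aligned}
$$

By induction on $\pi$, this relation is symmetric and transitive, and its classes are convex. Therefore

$$
a\preceq b\preceq c\quad\Longrightarrow\quad\bigl(a\sim_\pi c\iff a\sim_\pi b\text{ and }b\sim_\pi c\bigr).\tag{1}
$$

A *local formula* is a first-order formula over a single sort, using only $=$, $\prec$, the relations $\sim_\pi$ and the unary predicates $\chi(x|_\pi)=q$. These predicates are false where the selector is undefined. The *depth* of a local formula is the length of its longest position. Local formulas of depth 0 are *order formulas*: they speak only about a coloured linear order.

An $(r,k)$-*formula* is a local formula of rank at most $r$ and depth at most $k$. The $(r,k)$-*type* of a tuple is the set of these formulas that it satisfies. Each depth allows only finitely many relation symbols. So for fixed $r$, $k$ and free variables, we can list all $(r,k)$-formulas up to equivalence, and bound the number of types.

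## 3 Reasoning Within One Sort

This section adapts standard composition arguments [11,18] to local formulas.

### 3.1 Decomposing Values

A tuple of values of one non-base sort has a *pattern*, and its components fall into *groups*.

- For a sum, the pattern records the injection of each entry. The contents of the $\mathsf{in}_1$ entries form one group, and those of the $\mathsf{in}_2$ entries another.
- For a product, the pattern records which entries have equal first components. All first components form one group. For each class of entries with equal first components, their second components form a further group.

**Lemma 1 (Decomposition).** *On tuples with a fixed pattern, the following translations are computable.*

*(a) An $(r,k)$-formula is equivalent to a Boolean combination of $(r,\max(k-1,0))$-formulas, each of which is a sentence or concerns one group.*

*(b) For $k\ge1$, an $(r,k-1)$-formula concerning one nonempty group is equivalent to an $(r,k)$-formula concerning the entries from which the group comes.*

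*Proof.* (a) We use induction on the formula. For atoms the claim is the definition of $\prec$, $\sim_\pi$ and $\chi$. Boolean connectives are immediate.

For $\exists x\,\varphi$, take the disjunction over all extensions of the pattern to $x$, and put each translation of $\varphi$ into disjunctive normal form. In a sum, the content of $x$ belongs to one group, so its quantifier moves to the conjunct for that group. In a product, $x$ has two independent components. The extended pattern is a quantifier-free condition on the group of first components. Each component occurs in only one group, and again its quantifier moves there. Each rank grows by at most one.

(b) For contents of $\mathsf{in}_i$, restrict quantified variables $x$ to $x\sim_{\mathsf{in}_i}x$. For second components, restrict them to $x\sim_{\mathsf{snd}}a$, where $a$ is one of the entries. For first components, use no restriction, read equality as $\sim_{\mathsf{snd}}$, and read $x\prec y$ as $x\prec y\wedge x\not\sim_{\mathsf{snd}}y$. In each case, prefix the positions in the original formula with the corresponding letter. ∎

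The *decisive pair* of two distinct values of a non-base sort consists of the leftmost components in which they differ. Values with different injections have no decisive pair.

**Corollary 1 (Descent).** *Let $k\ge1$. On distinct values $a,b$ with a fixed pattern, an $(r,k)$-formula $\varphi(a,b)$ is computably equivalent to a disjunction of conjunctions*

$$\alpha(a)\wedge\beta(b)\wedge\gamma(a',b')$$

*of $(r,k)$-formulas. Here $(a',b')$ is the decisive pair, and $\gamma$ is omitted if there is none.*

*Proof.* Apply Lemma 1(a). Every nonempty group other than the decisive pair contains just one value, which is a component of $a$ or of $b$. Lemma 1(b) turns formulas about it into formulas about $a$ alone or $b$ alone. ∎

### 3.2 Deciding Local Sentences

We use two published results on monadic second-order logic (MSO).

1. If an MSO formula is satisfied by some sets of nodes in the infinite binary tree, then it is satisfied by regular sets, which can be computed [17].
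2. The unfolding of the configuration graph of a pushdown automaton, from its initial configuration, has a decidable MSO theory, uniformly in the automaton [16,8].

**Lemma 2 (Local Sentences).** *The truth value of a local sentence is computable.*

*Proof.* By repeated use of Lemma 1(a), it suffices to treat an order sentence, say of rank $r$.

The oracle gives the rank-$r$ theory of each coloured base order. This theory has a countable model. Every countable order embeds into the prefix-free language $\{0,11\}^*10$, which is dense and has no endpoints in the lexicographic order. By the first result above, we can compute a regular prefix-free language, with regular colour classes, that has the same rank-$r$ theory. Replace each base order by this language.

The replacement preserves the rank-$r$ theory of the coloured order on every sort. To see this, write a value as the left-to-right word of its injection tags and base elements. The prefixes of these words form a tree, whose leaves are the values in their order. The children of a prefix correspond either to the two tags or to all elements of one base sort. Call the word obtained from a prefix by replacing base elements with their colours its *outline*. The outline determines which kind of children the prefix has, whether it is a leaf, and if so its colour.

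Duplicator answers a value by descending from the roots of the two trees. She copies tags. At each matched pair of prefixes followed by base elements, she answers in a separate copy of the $r$-round game on that base sort. Each copy receives at most one move per round. Matched prefixes therefore have equal outlines, and equality and order among siblings are preserved. Hence she wins.

Now code the two tags by 0 and 1. A deterministic pushdown automaton reads the code of a value and computes its colour. Its stack holds the unfinished constructors and the colours of their finished components. Let it announce the colour by a final labelled transition. The values, their colours and their order are then MSO-definable in the unfolding, and the second result applies. ∎

### 3.3 Composing Intervals

**Lemma 3 (Composition).** *Fix $r$ and $k$.*

*(a) The type of a nonempty tuple is determined by the types of its entries and pairs. Hence every $(r,k)$-formula is equivalent to a disjunction of conjunctions of $(r,k)$-formulas with at most two free variables.*

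*(b) If $b$ is between $a$ and $c$, the types of $(a,b)$ and $(b,c)$ determine that of $(a,c)$. Hence, for an $(r,k)$-formula $\varphi$, the statement "$\varphi(a,c)$ and $b$ is between $a$ and $c$" is equivalent to a disjunction of $(r,k)$-formulas $\psi(a,b)\wedge\psi'(b,c)$.*

*Both disjunctions are computable.*

*Proof.* It suffices to show that the type of $a_1\preceq\dots\preceq a_n$, for $n\ge2$, is determined by the types of consecutive pairs. Given a second such tuple, Duplicator combines her strategies for the $n-1$ pairs. She answers a move in $[a_i,a_{i+1}]$ in game $i$, a move below $a_1$ in the first game, and a move above $a_n$ in the last. Moves on the other side are treated alike.

Each game preserves the atomic formulas among its own elements. Atomic formulas relating elements of different games are determined through the intervening $a_i$, by (1). So the combined strategy wins.

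The disjunctions can be found by trying the finitely many candidates and testing equivalence with Lemma 2. ∎

## 4 Eliminating a Variable

### 4.1 Overview

The obvious way to eliminate a variable is to split it into components until every comparison is resolved. This does not terminate.

*Example 1.* Consider $x\prec\mathsf{cons}(y,x)$. If $x=\mathsf{cons}(x_1,x_2)$, then either $x_1\prec y$, or $x_1=y$ and $x_2\prec\mathsf{cons}(y,x_2)$. The second case repeats the original problem. Nor can we stop at a fixed depth, since bounds on $x$ by free variables may force it to begin with arbitrarily many copies of $y$.

We therefore leave variables whole and restrict how their subterms are reached. A *step* is $\mathsf{in}_1$, $\mathsf{in}_2$, $\mathsf{fst}$ or $\mathsf{snd}_y$, where the variable $y$ is called a *name*. The step $\mathsf{snd}_y$ selects the second component of a pair, and is defined only if the first component equals $y$.

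A *path* is a well-sorted word of steps. A *node of $x$* is an expression $x/w$, denoting the result of following the path $w$ from $x$. A *node atom* is a local formula applied to a list of nodes. It is true when all listed nodes are defined and satisfy the formula. In particular, "$x/w$ is defined" is a node atom. A *constraint* is a conjunction of node atoms.

A constraint is *simple in $x$* if $x$ is not a name in it, each atom contains at most one distinct node of $x$, and the paths of all nodes of $x$ are prefixes of one path. We eliminate a variable that is not a name in three stages.

1. We eliminate it from simple constraints (Section 4.2).
2. We show that, in a smallest witness, each comparison between two subterms can be broken within boundedly many steps (Section 4.3).
3. We use this bound to reduce to simple constraints (Section 4.4).

### 4.2 Simple Constraints

**Lemma 4 (Simple Elimination).** *If $\Psi$ is simple in $x$, then $\exists x\,\Psi$ is computably equivalent to a disjunction of constraints in the other variables.*

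*Proof.* We use induction on the length of the longest path $w$ of a node of $x$. Combine the atoms containing $x/\varepsilon$ into one atom $\theta(x,\bar a)$, where $\bar a$ are nodes of other variables. If $w=\varepsilon$, then $\exists x\,\theta(x,\bar a)$ is itself a node atom, and we are done.

Otherwise let $e$ be the first step of $w$. Take a new variable $x'$, and replace every node $x/ev$ by $x'/v$. It remains to express

$$\exists x\,\bigl(x/e=x'\wedge\theta(x,\bar a)\bigr)\tag{2}$$

by a disjunction of constraints in which $x'$ occurs only as the node $x'/\varepsilon$. The induction hypothesis then eliminates $x'$.

Distinguish the patterns of $(x,\bar a)$, and decompose $\theta$ by Lemma 1(a) into disjunctive normal form. Sentences can be evaluated by Lemma 2.

If $e=\mathsf{in}_i$, the pattern is stated by saying which nodes $a_j/\mathsf{in}_l$ are defined. Both groups consist of such nodes and $x'$.

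Otherwise $x$ is a pair. Its first component is $y$ if $e=\mathsf{snd}_y$, and $x'$ if $e=\mathsf{fst}$. So the pattern and the formula about first components are node atoms in this variable and the $a_j/\mathsf{fst}$. For a class not containing $x$, Lemma 1(b) turns the formula about its second components into an atom in the corresponding $a_j$.

Only the class of $x$ is left. If $e=\mathsf{snd}_y$, its second components are the nodes $x'$ and $a_j/\mathsf{snd}_y$. If $e=\mathsf{fst}$, the second component of $x$ is existentially quantified in (2) and occurs only in the formula for this class. Quantify it there. The result is a sentence, or a formula about second components of some $a_j$ with equal first components. In the latter case Lemma 1(b) again gives an atom in those $a_j$. ∎

### 4.3 Smallest Witnesses

Let $\Psi$ be a constraint in which $x$ is not a name, and let $Y$ be the set of its other variables. Choose $r$ and $k,h\ge1$ such that all its local formulas are $(r,k)$-formulas and all its paths have length at most $h$. Types below are $(r,k)$-types, and are only taken of values of one sort. Let $\tau$ bound the number of types of pairs in any sort, and put

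$$K=\tau^{(h+1)(h+3)},\qquad N=(K+2)h.$$

Fix pairwise distinct values for the variables in $Y$. Let $B_l$ be the finite set of values of defined nodes $y/v$, where $y$ and all names in $v$ belong to $Y$, and $|v|\le h+l$.

The *spine* of a value $t_0$ is the sequence $t_0,t_1,\dots$ with $t_{l+1}=t_l/e_l$, where the steps $e_l$ are chosen as follows. At an injection, take the matching step. At a pair, take $\mathsf{snd}_y$ if the first component is the value of $y\in Y$, and $\mathsf{fst}$ otherwise. Stop at a base element.

A defined path with names in $Y$ can leave the spine only by taking $\mathsf{fst}$ where the spine takes $\mathsf{snd}_y$. It then continues inside $y$. So if $x=t_0$ satisfies $\Psi$, every node of $\Psi$ is either a spine node $t_l$ with $l\le h$, or has its value in $B_0$.

Suppose that $i<j$ and that $t_i,t_j$ have the same sort. Since $t_i$ is not last, this is not a base sort, so both $e_i$ and $e_j$ exist. If they are equal, the same observation applies to $t_{i+1},t_{j+1}$. Thus the steps in the next statement exist.

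**Lemma 5 (Bounded Separation).** *Let $t_0$ be a value of least tree size for $x$ that satisfies $\Psi$. Suppose $i<j\le h$ and $t_i,t_j$ have the same sort. Then there is $m\le N$ such that $e_{i+l}=e_{j+l}$ for all $l<m$, and either*

1. *$e_{i+m}\ne e_{j+m}$, or*
2. *some element of $B_N$ is between $t_{i+m}$ and $t_{j+m}$.*

*Proof.* Suppose not, and put $\delta=j-i$. Call a maximal convex subset of a sort that is disjoint from $B_N$ a *gap*. A gap has at most two adjacent elements in $B_N$, its *endpoints*. For $h\le l\le N$ we have $e_l=e_{l+\delta}$, and $t_l,t_{l+\delta}$ lie in the same gap.

For each of the $K+1$ indices $p=h,h+\delta,\dots,h+K\delta$, consider the window $t_p,\dots,t_{p+h}$. The sort and gap of $t_{p+s}$ depend only on the offset $s$. Record the types of all pairs in the window, including repeated entries, and the type of each entry paired with each endpoint of its gap. There are at most $K$ records, so two indices $p<q$ have the same record.

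By Lemma 3(b), the endpoints determine the types with all other elements of $B_N$:

$$(t_{p+s},b)\text{ and }(t_{q+s},b)\text{ have the same type}\qquad(0\le s\le h,\ b\in B_N).\tag{3}$$

This is why the number of records need not depend on the size of $B_N$.

Let $t'_0$ result from $t_0$ by replacing the spine occurrence of $t_p$ with its proper subterm $t_q$. By periodicity, $e_{p+s}=e_{q+s}$ for $s<h$. Hence $t'_l=t'_0/e_0\cdots e_{l-1}$ is defined for $l\le p+h$, and $t'_{p+s}=t_{q+s}$. We prove the following for all $l\le p+h$, by downward induction.

- **(A)** $t'_l$ and $t_l$ have the same type. So do $(t'_l,b)$ and $(t_l,b)$ for all $b\in B_l$.
- **(B)** $(t'_l,t'_n)$ and $(t_l,t_n)$ have the same type whenever $l<n\le\min(l+h,p+h)$.

For $l\ge p$, both follow from equality of the records and (3), since $B_l\subseteq B_N$. Now let $l<p$.

For (A), the values $t_l$ and $t'_l$ differ only in the component selected by $e_l$. These components have equal types by induction, so Lemma 1(a) gives the first claim. Take $b\in B_l$.

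- If $b/e_l$ is defined, it belongs to $B_{l+1}$. Then $(t'_{l+1},b/e_l)$ and $(t_{l+1},b/e_l)$ have the same type, and in particular agree on equality. All other components are unchanged, so the pattern and the types of all groups are preserved.
- If $b/e_l$ is undefined, then $b$ has a different injection, or $e_l=\mathsf{snd}_y$ and $b$ has a different first component. The pattern is unchanged, and the changed component is alone in its group.

In both cases Lemma 1(a) gives the second claim.

For (B), note that $n+1\le p+h$. The types of the individual entries are preserved by (A). By Corollary 1, it suffices to preserve the pattern and the type of the decisive pair.

- If $e_l=e_n$, the decisive pairs are $(t_{l+1},t_{n+1})$ and $(t'_{l+1},t'_{n+1})$. Their entries are indeed distinct, because one is a proper subterm of the other. So the patterns agree, and the types agree by (B) for $l+1$.
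- If $e_l$ and $e_n$ are different injections, the patterns agree and there is no decisive pair.
- Otherwise the first components of $t_l,t_n$ are $(y,z)$, $(t_{l+1},y)$ or $(y,t_{n+1})$, with $y,z\in Y$. They differ, by the definition of the spine. The values of $Y$ lie in $B_0$, so (A) shows that the corresponding primed pair has the same type. Its entries therefore differ too, and it is decisive.

This completes the induction. Every node of $\Psi$ remains defined for $x=t'_0$. Spine nodes change from $t_l$ to $t'_l$, with $l\le h$, and all other nodes keep their values in $B_0$. By (A), (B) and Lemma 3(a), every atom remains true. But $t'_0$ is smaller than $t_0$, a contradiction. ∎

The lemma does not bound the size of the witness. It says that a witness can be forced to resemble its own subterm for a long time only if another variable supplies a point that separates them.

### 4.4 Reduction to Simple Constraints

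**Lemma 6 (Elimination).** *If $x$ is not a name in the constraint $\Psi$, then $\exists x\,\Psi$ is computably equivalent to a disjunction of constraints in the other variables.*

*Proof.* Distinguish all cases of equality among the other variables. In each case, identify equal variables in $\Psi$ and keep the case condition outside the quantifier. It then suffices to consider pairwise distinct values for $Y$, as in Section 4.3.

Consider the following replacements, with all names taken from $Y$. Whenever we replace an atom by a disjunct, we keep the assertion that its nodes are defined.

1. **Side exit.** Replace a node $x/u\,\mathsf{fst}\,v$ by $y/v$, and assert that $x/u\,\mathsf{snd}_y$ is defined.
2. **Pairing.** Replace an atom by one disjunct from Lemma 3(a).
3. **Descent.** For an atom $\varphi(x/u,x/u')$, choose steps $e,e'$, and assert that $x/ue$ and $x/u'e'$ are defined. If $e=e'$, designate these two nodes as the decisive pair. If $e\ne e'$ and the sort is a product, designate the first components instead, writing the name $y$ for a step $\mathsf{snd}_y$ and the extended node for a step $\mathsf{fst}$. Assert that the designated nodes, if any, differ. This fixes the pattern. Replace $\varphi$ by one disjunct from Corollary 1.
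4. **Splitting.** For an atom $\varphi(x/u,x/u')$, choose a node $b=y/v$ with $y\in Y$ and $|v|\le h+N$. Replace $\varphi$ by one disjunct from Lemma 3(b), with middle element $b$.

Each replacement offers finitely many computable choices. Each yields a constraint that implies the previous one under every assignment.

Apply Side exit at most once per node, and then Pairing once per atom. To each resulting atom with two different nodes of $x$, apply at most $N+1$ successive Descents, followed by at most one Splitting. Let $\mathcal D$ be the finite set of outcomes that are simple in $x$. We claim that

$$\exists x\,\Psi\iff\bigvee_{\Delta\in\mathcal D}\exists x\,\Delta.\tag{4}$$

The implication from right to left is already established. For the converse, take a smallest witness, and make every choice so that the constraint stays true for it.

Side exits remove all nodes of $x$ off its spine. After Pairing, the only obstacles to simplicity are atoms $\varphi(t_i,t_j)$ with $i<j\le h$. Take $m$ from Lemma 5. Then $m$ Descents along the spine leave unary atoms and a condition on $(t_{i+m},t_{j+m})$, which we combine into one atom. In the first case of the lemma, one more Descent leaves only atoms with at most one node of $x$. In the second case, Splitting does the same.

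All nodes of $x$ lie on the spine, so the outcome belongs to $\mathcal D$. This proves (4), and Lemma 4 eliminates the quantifiers on its right. ∎

## 5 Deciding the Theory

A *basic formula* has the form $\theta(z_1|_{\pi_1},\dots,z_n|_{\pi_n})$, where $n\ge0$ and $\theta$ is an order formula or a base formula. It says that the selectors are defined and their values satisfy $\theta$. The formula $\theta$ may contain quantifiers, but no datatype constructor or selector is applied to a bound variable.

**Theorem 1 (Relative Quantifier Elimination).** *Every formula is equivalent in $\mathfrak T$ to a Boolean combination of basic formulas in its free variables. The combination is computable with an oracle for the theory of $\mathfrak B$.*

*Proof.* Flatten nested terms using additional quantifiers. The resulting atoms have the required form. For instance, $x=(y,z)$ becomes $x|_{\mathsf{fst}}=y\wedge x|_{\mathsf{snd}}=z$. It therefore suffices to remove an existential quantifier in front of a Boolean combination of basic formulas.

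The negation of a basic formula says that $\neg\theta$ holds of its selectors, or that $z_i\not\sim_{\pi_i}z_i$ for some $i$. Express each remaining selector one letter at a time, using new existential variables and

$$v=u|_{\mathsf{snd}}\iff\exists y\,(v=u/\mathsf{snd}_y).$$

We obtain a disjunction of formulas $\exists X\,(\Psi\wedge\beta)$, where $\Psi$ is a constraint and $\beta$ is a base formula. We treat these by induction on $|X|$.

If $X$ is empty, rewrite each node by selectors, with equations for its names. Repeated use of Lemma 1(a) reduces local formulas to basic formulas. Otherwise use the first of the following cases that applies.

*Some $x\in X$ is a name in a node of a free variable $z$.* Then $\Psi$ implies $x=z|_\pi$ for a position $\pi$ that can be read off that node. Treat $x$ as free and apply the induction hypothesis. Then substitute $z|_\pi$ for $x$, and assert that this selector is defined.

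*Some variable in $X$ has a non-base sort.* Draw an edge from $x$ to $y$ when $y$ is a name in a node of $x$. Under $\Psi$, this makes $y$ a proper subterm of $x$. If there is a cycle, the formula is false. Otherwise, some non-base $x\in X$ has no incoming edge from the non-base variables of $X$. Base variables have no outgoing edges, and the previous case excludes edges from free variables. So $x$ is not a name. It does not occur in $\beta$, and Lemma 6 eliminates it without introducing variables. Apply the induction hypothesis to each disjunct.

*All variables in $X$ have base sorts.* None is a name, since base variables have only empty paths and the first case does not apply. The definedness conditions of all nodes can therefore be moved outside $\exists X$. Every atom containing a variable of $X$ is an order formula on a base sort, and hence a base formula. Quantifying these atoms together with $\beta$ gives a basic formula. The remaining conjuncts are treated as for empty $X$. ∎

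**Theorem 2 (Decidability).** *Let $\mathfrak B$ be a base structure with linearly ordered sorts and a decidable first-order theory. Then the first-order theory of $\mathfrak T$ is decidable, uniformly in the finite declaration and the colouring.*

*Proof.* Theorem 1 turns a sentence into a Boolean combination of base sentences and order sentences. The former are decidable by assumption, and the latter by Lemma 2. ∎

Taking a one-element base structure gives the result for Herbrand universes.

**Corollary 2 (Ordered Terms).** *Given a finite signature with a constant, a total precedence and finitely many tree automata, one can decide every first-order sentence about ground terms that uses the function symbols, equality, the lexicographic order and membership in the automata's languages.*

No elementary time bound is possible in general, since the theory of trees has none even without an order [20]. Nor can the finite colouring be replaced by the size of a term, that is, its number of symbols.

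**Theorem 3 (Undecidability with Size).** *Consider numerals with $0\prec s$, and lists of numerals with $\mathsf{nil}\prec\mathsf{cons}$. Their first-order theory with constructors, the lexicographic order and an equal-size predicate on lists is undecidable.*

*Proof.* The list $[n_1,\dots,n_m]$ has size $1+\sum_i(n_i+2)$. So $m+n=k$ holds exactly when $[m,n]$ and $[k+2]$ have equal size.

Let $x$ be a nonempty list, and let $x^+$ result from increasing its last entry by one. The lists with prefix $x$ are exactly those $y$ with $x\preceq y\prec x^+$. Proper extensions of $x$ have size at least $|x|+2$, whereas $x^+$ has size $|x|+1$. Thus $x$ is a prefix of $y$ exactly when $x\preceq y$ and no $z$ with $x\prec z\preceq y$ has size $|x|+1$. This is expressible: if $x=\mathsf{cons}(n,l)$, then $\mathsf{cons}(s(n),l)$ has that size.

Let $y$ code the finite set of all $n$ such that a nonempty prefix of $y$ has the size of $[2n]$. Every set $\{n_1<\dots<n_m\}$ has a code, namely

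$$[\,2n_1,\ 2(n_2-n_1)-2,\ \dots,\ 2(n_m-n_{m-1})-2\,].$$

We can therefore quantify over finite sets of numbers. A positive $m$ divides $n$ exactly when $n$ belongs to a finite set in which every nonzero member is $m$ plus another member. Addition and divisibility define squaring, through $\operatorname{lcm}(n,n+1)=n^2+n$, and hence multiplication. So the theory interprets true arithmetic. ∎

## 6 Refinements and Countermodels in Matrix Search

Let $F$ be a finite clause set over a finite signature with a constant. Equality, if present, is axiomatised. A *matrix* $M$ of size $d$ consists of $d$ variable-disjoint copies of clauses from $F$. A ground substitution *spans* $M$ if, after it is applied, every choice of one literal per copy contains a complementary pair. By Herbrand's theorem, $F$ is unsatisfiable exactly when some matrix can be spanned.

### 6.1 Exact Refinements

A *first-order refinement* computes from each matrix $M$ a formula $R_M$ on its variables, in the language of Corollary 2. Read over ground substitutions, the subsumption, instance symmetry and substitution symmetry conditions of [9] are all of this kind.

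**Corollary 3 (Exact Refinement).** *For every first-order refinement, it is decidable, given $F$ and $d$, whether some matrix $M$ of size $d$ has a spanning substitution that satisfies $R_M$. It is also decidable whether a given set of connections in $M$ has a ground unifier that satisfies $R_M$.*

*Proof.* There are finitely many matrices of size $d$ up to renaming. Spanning a matrix and realising a set of connections are both Boolean combinations of term equations. Conjoin $R_M$, quantify existentially, and apply Corollary 2. ∎

The second test lets a theory solver report every conflict with the refinement, and minimise it by deleting connections. Whether a proposed refinement preserves completeness remains a separate question. Since $\prec$ need not be well-founded, one cannot in general ask for a least proof.

### 6.2 Definable Countermodels

A Herbrand interpretation is *definable* if, for some precedence and some tree automata, each predicate is given by a formula in the language of Corollary 2.

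**Corollary 4 (Countermodels).** *It is decidable whether a given definable interpretation satisfies a first-order sentence. Consequently, matrix search can be extended to halt with the correct answer on every clause set that is unsatisfiable or has a definable model.*

*Proof.* Substitute the defining formulas for the predicates, and apply Corollary 2. For the second claim, alternate between increasing matrix sizes and an enumeration of definable interpretations. ∎

Every clause set with a finite model has a definable one: colour each term by its value in that model. Models given by equational formulas [4] are also definable. The order supplies infinite models directly.

*Example 2.* The clauses

$$
\begin{array}{ll}
\neg R(x,x), & \neg R(x,y)\vee\neg R(y,z)\vee R(x,z),\\
R(x,f(x,y)),\qquad & \neg R(x,y)\vee R(f(x,u),f(y,v))
\end{array}
$$

have no finite model, because they describe a strict order without maximal elements. Over the signature $a\prec f$, interpreting $R$ as $\prec$ satisfies them. The clause $R(x,f(x,y))$ holds by induction on $x$, and the others by the definition of the order. Corollary 4 makes such checks automatic.

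## 7 Related Work

Decidability for term algebras is due to Mal'cev [15]; see also Maher [14]. Comon and Delor [6] add regular membership constraints, and Corollary 2 extends decidability from that language to the ordered one. Zaiser and Ong [21] treat many-sorted trees and their relation to datatypes. The closest transfer theorem to ours is that of Kuncak and Rinard [13], who lift the relations of a decidable base structure pointwise to trees of the same shape. The lexicographic order also compares a tree with its own subterms, which is the source of the difficulty in Section 4.

Existential constraints are decidable for total lexicographic path orders [5] and NP-complete for Knuth–Bendix orders [12]. Comon and Treinen [7] prove undecidability of the $\exists^*\forall^*$ fragment for path orders, under assumptions on the signature. Zhang, Sipma and Manna decide the first-order theories of Knuth–Bendix orders [22] and of term algebras with size constraints [23]. Both kinds of order have the subterm property, which ours lacks. We know of no published decision procedure for the first-order theory of the lexicographic order together with branching constructors.

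Taken without its constructors, the order on ground terms is an algebraic linear order [2]. Such orders belong to the pushdown hierarchy and have decidable MSO theories [3]. Lemma 2 follows this known route, adding colours and base sorts. Lemmas 1 and 3 use the composition method of Feferman and Vaught [11] and the reduction to pairs familiar from linear orders [18]. The new steps are the restriction to named paths, which keeps elimination from creating variables, and the separation bound of Lemma 5.

## 8 Conclusion

The lexicographic order on finite terms has a decidable first-order theory, also with regular predicates and over decidable ordered base structures. An equal-size predicate can destroy decidability. For matrix search, every refinement expressible in this theory has an exact theory solver, and definable countermodels can be verified. We have not implemented the procedure or analysed its cost for a fixed number of quantifier alternations, which is the case that matters most for provers.
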